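\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Sch}{\mathcal{S}}
\newcommand{\Scope}{\mathit{Scope}}
\newcommand{\out}{\mathit{outcomes}}
\newcommand{\step}[1]{\xrightarrow{#1}}
\newcommand{\cc}[1]{\textsf{#1}}

\begin{document}

\title{A Short Decidability Proof for Data Readiness with Full, Safe-Scope Procedures over Static Schemas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Data are often prepared for a task by chaining tools that are known only through their specifications. The data-readiness problem of Chirkova, Doyle, and Reutter asks whether some chain of such black-box procedures is certain to make a database satisfy a given goal. For static schemas and safe-scope procedures with full tuple-generating dependencies, they gave upper bounds of \cc{N2Exptime} for constraints and \cc{NExptime} for boolean conjunctive queries, by representing outcomes as knowledge bases.

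We prove both results with one short argument that needs no representation of outcomes. The argument also lowers both bounds to \cc{Exptime}, which is optimal. We then consider procedures that alter the schema. Here query readiness turns out to be undecidable if the head of a dependency may omit newly added attributes. For workflows whose steps are certain to be applicable and whose heads omit no such attributes, we decide it in \cc{2Exptime}.
\end{abstract}

\section{Introduction}

An organization whose data fall short of a quality requirement may already own tools that could close the gap. It then has to decide which tools to run, in what order, and how often. Chirkova, Doyle, and Reutter \cite{CDR17} formalized this question as the \emph{data-readiness problem}. In their model, a procedure promises that certain constraints hold when it finishes, and it is otherwise free to insert tuples into the relations in its scope.

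\medskip\noindent
\textbf{Motivating example:} A shop has two procedures. The first, $P_{\rm imp}$, may add tuples to $\mathit{Orders}$ and ensures $\mathit{WebOrders}(x)\to\mathit{Orders}(x)$. The second, $P_{\rm bill}$, may add tuples to $\mathit{Billed}$ and ensures $\mathit{Orders}(x)\to\mathit{Billed}(x)$. The shop wants both constraints to hold. Running $P_{\rm imp}$ and then $P_{\rm bill}$ guarantees this. Running $P_{\rm imp}$ once more loses the guarantee, since that call might insert an order that nobody bills.

So an extra call can do harm. Our proof starts from the observation that it cannot do harm if the same procedure is called again later.

\subsection{Contributions}

The main positive result of \cite{CDR17} is that readiness is decidable for safe-scope procedures with full tuple-generating dependencies (tgds). Under static schemas, their Theorem~3 places the problem in \cc{N2Exptime} for constraints, and their Theorem~4 places it in \cc{NExptime} for queries. The proof there unfolds tgds to represent sets of outcomes by scoped knowledge bases, develops a satisfaction test for these knowledge bases, and counts sets of tgds to bound the length of a workflow.

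We replace this machinery with three facts, each of which has a one-paragraph proof:
\begin{itemize}
\item Deleting a call that is repeated later loses no outcome;
\item If the goal can fail, it can fail over a small set of values; and
\item Over that set, the failures of a given workflow are described by Horn formulas.
\end{itemize}
The first two facts and the pigeonhole principle leave just one workflow to try for each order of last calls. The third fact tests it. This proves Theorems~3 and~4 of \cite{CDR17} together, with the optimal bound \cc{Exptime} (Theorem~\ref{thm:main}). The only outside result needed for the upper bound is that Horn satisfiability is in polynomial time.

Two other statements of \cite{CDR17} need qualification. First, the representation theorem behind the original proof fails for constant-free constraints (Appendix~\ref{app:skb}), so avoiding it also closes a gap. Second, their Theorem~5 extends query readiness to dynamic schemas. We show that this problem is undecidable when all workflows are allowed. For the \emph{admissible} workflows defined in Section~\ref{sec:dynamic}, we prove that theorem with deterministic bounds.

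\medskip\noindent
\textbf{Structure of the Exposition.} Section~\ref{sec:prelim} recalls the model. Sections~\ref{sec:outcomes} and~\ref{sec:readiness} present the main argument, and Section~\ref{sec:dynamic} treats dynamic schemas. All proofs are in the appendix. The main upper bound is proved in full in Appendices~\ref{app:first}--\ref{app:main}.

\subsection{Related Work}

\textbf{Data readiness:} The framework was introduced in \cite{CDR17a} and developed in \cite{CDR17}, from which we take the model and the problem. Later accounts are \cite{CDR18}, which concerns boolean queries, and \cite{CDR21}. Our comparisons and theorem numbers refer to \cite{CDR17}; we have not checked them against the full texts of the later accounts.

\textbf{Workflows:} The closest precedent for our normal form is due to Razniewski, Montali, and Nutt \cite{RMN13}, who verify query completeness over processes by classifying action sequences according to their last occurrences. In their model all earlier occurrences can be dropped without affecting the answer \cite[Lemma~2]{RMN13}. Razniewski \cite{Raz14} notes that this fails when the initial database is fixed. In our setting, too, only one direction holds, and we respond by adding repetitions until they stop mattering.

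\textbf{Techniques:} Our restriction to few values is the classical fact that universal sentences are preserved in substructures. Encoding a bounded run propositionally is familiar from planning \cite{KS92}. Section~\ref{sec:dynamic} uses the standard universality argument for the chase \cite{FKMP05}, together with two ideas from \cite{CDR17}: new attributes are filled with nulls, and each procedure enlarges the schema at most once.

\section{Preliminaries}\label{sec:prelim}

\subsection{Instances and Constraints}

A \emph{schema} is a finite set of relation names, each with a finite set of attributes. An \emph{instance} is a finite set of facts $R(\bar a)$ over the schema, with values from an infinite domain.

A \emph{tgd} has the form $\phi(\bar x)\to\exists\bar z\,\psi(\bar x,\bar z)$, and an \emph{egd} has the form $\phi(\bar x)\to x=x'$ with $x,x'$ in $\bar x$. Here $\phi$ and $\psi$ are conjunctions of atoms without constants, and the variables $\bar x$ of $\phi$ are universally quantified. The left side is the \emph{body} and the right side is the \emph{head}. We treat a boolean conjunctive query (CQ) as a tgd with empty body. A tgd is \emph{full} if $\bar z$ is empty. A set of tgds is \emph{acyclic} if the edges from body relations to head relations of its tgds form no cycle.

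Until Section~\ref{sec:dynamic}, the schema is static and atoms list all attributes of their relations, as in the proofs of the static results of \cite{CDR17}.

\subsection{Procedures and Outcomes}

A procedure with \emph{safe scope} is determined by its postcondition, so we identify it with a finite acyclic set $P$ of tgds. Its scope $\Scope(P)$ consists of the relations in the heads of these tgds. We write $J\step{P}J'$ if\footnote{In \cite{CDR17} the last condition is phrased through a single query. We read it relation by relation, as Proposition~5 and the proofs of that paper do.}
\[
J\subseteq J',\qquad J'\models P,\qquad J\text{ and }J'\text{ agree outside }\Scope(P).
\]
In particular, $J\step{P}J$ whenever $J\models P$.

A \emph{workflow} is a finite sequence $w=P_1\cdots P_n$ of procedures, whose entries we refer to as \emph{calls}. A \emph{run} of $w$ from $I$ is a chain
\[
I=J_0\step{P_1}J_1\step{P_2}\cdots\step{P_n}J_n .
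\]
The set of final instances of these runs is $\out_w(I)$.

\section{Analyzing runs of procedures}\label{sec:outcomes}

Fix an instance $I$, a finite set $\Pi$ of safe-scope procedures with full tgds, and a \emph{goal} $\alpha$, which is a finite set of tgds, egds, and boolean CQs. The tgds in $\alpha$ need not be full. All workflows are over $\Pi$. A \emph{counterexample} to $w$ is a run of $w$ from $I$ whose final instance violates $\alpha$. If there is none, then $w$ \emph{guarantees} $\alpha$.

We first make precise the observation from the introduction.

\begin{lemma}\label{lem:delete}
Let $u$ and $v$ be workflows. If $P$ occurs in $v$, then
\[\out_{uPv}(I)\subseteq\out_{uv}(I).\]
\end{lemma}

The idea is to postpone each insertion made by the deleted call until its relation is next in scope. The reverse inclusion can fail.

\begin{example}
Let $P=\{A(x)\wedge E(x,y)\to B(y)\}$ and $P'=\{B(x)\to A(x)\}$. One round $PP'$ forces $A$ to advance along only one edge of $E$. Reaching the end of a long path therefore takes many rounds.
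\end{example}

Next we limit the values that a counterexample needs. Let $C$ consist of the values in $I$ and one fresh value for each variable of $\alpha$. Let $N$ be the number of facts that can be formed over the schema with values in $C$. A run is \emph{small} if all its values are in $C$. Neither $C$ nor $N$ depends on the workflow.

\begin{lemma}\label{lem:small}
A workflow that has a counterexample has a small counterexample.
\end{lemma}

Small runs can be described with one propositional variable per fact and step, and all the conditions on these variables are Horn clauses.

\begin{lemma}\label{lem:horn}
Let $s$ be the total size of the schema, $I$, $\Pi$, and $\alpha$. Whether $w$ guarantees $\alpha$ can be decided in time polynomial in $|w|$ and $s^s$. If the schema, $\Pi$, and $\alpha$ are fixed, the time is polynomial in $|w|$ and $s$.
\end{lemma}

\section{The data-readiness problem}\label{sec:readiness}

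We can now turn to the problem in which the workflow has to be found.

\begin{center}
\fbox{\begin{tabular}{ll}
\multicolumn{2}{l}{\textsc{Data readiness:}}\\[2pt]
\textbf{Input}: & A schema, an instance $I$, procedures $\Pi$, and a goal $\alpha$;\\
\textbf{Question}: & Does some workflow over $\Pi$ guarantee $\alpha$?
\end{tabular}}
\end{center}

Given a list $P_1,\dots,P_k$ of $k\ge0$ distinct procedures, put $B_j=P_jP_{j+1}\cdots P_k$. The \emph{canonical workflow} of the list is
\[
(B_1^{N+1}P_1)\,(B_2^{N+1}P_2)\cdots(B_k^{N+1}P_k).
\]
Its $j$th phase cycles $N+1$ times through the procedures still in use, and then calls $P_j$ for the last time.

\begin{proposition}\label{prop:canonical}
If some workflow guarantees $\alpha$, then some canonical workflow does.
\end{proposition}

The reason is that in a small run, each phase has a cycle that adds no fact. At that point any further calls to the procedures still in use can be inserted without effect. Trying all canonical workflows gives the main result.

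\begin{theorem}\label{thm:main}
Under static schemas, for safe-scope procedures with full tgds and for goals that are finite sets of tgds, egds, and boolean CQs, \textsc{data readiness} is in \cc{Exptime}. It is in polynomial time if the schema, $\Pi$, and $\alpha$ are fixed.
\end{theorem}

A reduction from Datalog evaluation shows that the exponential bound is tight.

\begin{proposition}\label{prop:hard}
The problem of Theorem~\ref{thm:main} is \cc{Exptime}-hard, both when $\alpha$ is one boolean CQ and when $\alpha$ is one tgd with nonempty body.
\end{proposition}

\section{Readiness over dynamic schemas}\label{sec:dynamic}

\subsection{Definitions}

Each instance now carries its own schema, and a tuple is a function from attributes to values. An atom $R(A_1{:}\,x_1,\dots,A_k{:}\,x_k)$ may list only some attributes of $R$. It holds if some tuple of $R$ has the indicated values there. To satisfy a formula, an instance must have all the relations and attributes that the formula mentions.

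Besides safe-scope procedures, $\Pi$ may contain \emph{safe schema alterations}. These have empty scope, and their pre- and postconditions state that certain relations and attributes exist. Under the dynamic semantics, $J\step{P}J'$ means the following:
\begin{enumerate}
\item The schema of $J$ contains $\Scope(P)$ and meets the preconditions of $P$;
\item $J'$ satisfies the postconditions of $P$;
\item Each relation in $\Scope(P)$ keeps exactly its attributes and loses no tuple; and
\item Each other relation of $J$ keeps its attributes, possibly gains more, and has the same projection on the old ones.
\end{enumerate}
New relations may appear in $J'$. Condition~3 is how the proof of Proposition~12 in \cite{CDR17} interprets the preservation of a relation.

\subsection{Readying Data for Queries}

Theorem~5 of \cite{CDR17} states that query readiness for these procedures is in \cc{N2Exptime} if all tgds are full, and in \cc{NExptime} if the size of $\Pi$ is fixed. Its proof assumes that the tgds create no nulls. However, once $R$ gains an attribute, a head atom over $R$ that omits this attribute contains a hidden existential quantifier.

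\begin{proposition}\label{prop:undec}
Under the dynamic semantics, it is undecidable whether some workflow guarantees a boolean CQ. This holds even if $\Pi$ consists of safe schema alterations and of safe-scope procedures with full tgds whose head atoms list all attributes that their relations have in $I$.
\end{proposition}

Some restriction is thus necessary. Call $P$ \emph{admissible at} a schema $\Sch$ if $\Sch$ meets condition~1 and, for each $R\in\Scope(P)$, every head atom over $R$ in $P$ lists all attributes of $R$ in $\Sch$, and $P$ mentions no other attribute of $R$. For a workflow $P_1\cdots P_n$, let $\Sch_0$ be the schema of $I$, and obtain $\Sch_i$ from $\Sch_{i-1}$ by adding the relations and attributes mentioned in the postconditions of $P_i$. The workflow is \emph{admissible} if each $P_i$ is admissible at $\Sch_{i-1}$. Thus each call is certain to be applicable, and its tgds are full over the schema built so far.

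\begin{theorem}\label{thm:dynamic}
Under the dynamic semantics, let $\Pi$ consist of safe schema alterations and safe-scope procedures with full tgds. Whether some admissible workflow guarantees a given boolean CQ is decidable in \cc{2Exptime}, and in \cc{Exptime} if the number of procedures in $\Pi$ is fixed.
\end{theorem}

\section{Conclusions}

For safe-scope procedures with full tgds over a static schema, a workflow designer needs to choose only which procedures to use and in what order to call them for the last time. The rest of the workflow can be filled in mechanically, and readiness is \cc{Exptime}-complete. Under dynamic schemas we have treated only query goals. We leave open whether the bound for admissible workflows is tight, and whether it extends to constraints.

\begin{thebibliography}{99}

\bibitem{CGK13} A. Cal\`{\i}, G. Gottlob, and M. Kifer. Taming the infinite chase: Query answering under expressive relational constraints. \emph{J. Artif. Intell. Res.}, 48:115--174, 2013.

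\bibitem{CDR17} R. Chirkova, J. Doyle, and J. L. Reutter. Assessing achievability of queries and constraints. arXiv:1712.03438, 2017.

\bibitem{CDR17a} R. Chirkova, J. Doyle, and J. L. Reutter. A framework for assessing achievability of data-quality constraints. arXiv:1703.09141, 2017.

\bibitem{CDR18} R. Chirkova, J. Doyle, and J. L. Reutter. The data readiness problem for relational databases. In \emph{AMW}, CEUR Workshop Proceedings 2100, 2018.

\bibitem{CDR21} R. Chirkova, J. Doyle, and J. L. Reutter. Ensuring data readiness for quality requirements with help from procedure reuse. \emph{ACM J. Data Inf. Qual.}, 13(3), 2021.

\bibitem{DEGV01} E. Dantsin, T. Eiter, G. Gottlob, and A. Voronkov. Complexity and expressive power of logic programming. \emph{ACM Comput. Surv.}, 33(3):374--425, 2001.

\bibitem{DG84} W. F. Dowling and J. H. Gallier. Linear-time algorithms for testing the satisfiability of propositional Horn formulae. \emph{J. Log. Program.}, 1(3):267--284, 1984.

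\bibitem{FKMP05} R. Fagin, P. G. Kolaitis, R. J. Miller, and L. Popa. Data exchange: Semantics and query answering. \emph{Theor. Comput. Sci.}, 336(1):89--124, 2005.

\bibitem{KS92} H. Kautz and B. Selman. Planning as satisfiability. In \emph{ECAI}, pages 359--363, 1992.

\bibitem{Raz14} S. Razniewski. \emph{Query-driven Data Completeness Management}. PhD thesis, arXiv:1411.2855, 2014.

\bibitem{RMN13} S. Razniewski, M. Montali, and W. Nutt. Verification of query completeness over processes (extended version). arXiv:1306.1689, 2013.

\end{thebibliography}

\appendix

\section{Proofs and Additional Results}

\subsection{Proof of Lemma~\ref{lem:delete}}\label{app:first}

By starting from an outcome of $u$, we may assume that $u$ is empty. Let $J_0,\dots,J_n$ be a run of $Pv=P_1\cdots P_n$. For $1\le i\le n$, let $K_i$ agree with $J_i$ on the relations in
\[
H_i=\Scope(P_2)\cup\dots\cup\Scope(P_i),
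\]
and with $J_0$ on all others. Then $K_1=J_0$ and $K_i\subseteq J_i$. We check that $K_{i-1}\step{P_i}K_i$ for $i\ge2$. Outside $\Scope(P_i)$, the instances $K_{i-1}$ and $K_i$ agree because $J_{i-1}$ and $J_i$ do. On $\Scope(P_i)$, the instance $K_i$ agrees with $J_i$, which contains $K_{i-1}$. Finally, $K_i\models P_i$, since $J_i\models P_i$ and $K_i$ is a subset of $J_i$ that agrees with it on all head relations. So $K_1,\dots,K_n$ is a run of $v$. As $P$ occurs in $v$, the set $H_n$ contains every relation changed by the original run. Hence $K_n=J_n$. \qed

\subsection{Proof of Lemma~\ref{lem:small}}

Let $J_0,\dots,J_n$ be a counterexample. Choose a member of $\alpha$ and an assignment $h$ to its body variables under which the body holds in $J_n$ and the head fails. From every $J_i$, delete the facts that use a value occurring neither in $I$ nor in the image of $h$. This leaves $J_0=I$ intact and preserves the inclusions and agreements between consecutive instances. It also preserves full tgds, because the facts that a match of the body requires use only values of that match. So we still have a run. In its final instance the body still holds under $h$, and the head still fails. The number of remaining values outside $I$ is at most the number of variables of $\alpha$, so we can rename them injectively to fresh values of $C$. \qed

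\subsection{Proof of Lemma~\ref{lem:horn}}

Let $w=P_1\cdots P_n$. Fix a member $\sigma$ of $\alpha$ with body $\phi(\bar x)$, and an assignment $h\colon\bar x\to C$. If $\sigma$ is an egd with head $x=x'$, consider only those $h$ with $h(x)\ne h(x')$. For $0\le i\le n$ and each fact $f$ over $C$, take a variable $X_{i,f}$, to be read as ``$f\in J_i$''. Write down the following clauses:
\begin{enumerate}
\item $X_{0,f}$ for $f\in I$, and $\neg X_{0,f}$ for $f\notin I$;
\item $X_{i-1,f}\to X_{i,f}$, and also its converse if the relation of $f$ is outside $\Scope(P_i)$;
\item $\bigl(\bigwedge_{e\in g(\beta)}X_{i,e}\bigr)\to X_{i,f}$, for each tgd $\beta\to\gamma$ in $P_i$, each assignment $g$ of its variables into $C$, and each $f\in g(\gamma)$;
\item $X_{n,f}$ for each $f\in h(\phi)$; and
\item If $\sigma$ has head $\exists\bar z\,\psi$, the clause $\bigvee_{f\in g(\psi)}\neg X_{n,f}$ for each extension $g$ of $h$ that maps $\bar z$ into $C$.
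\end{enumerate}
The models of items 1--3 are exactly the small runs of $w$. Items 4 and 5 say that $h$ witnesses a violation of $\sigma$ in the final instance. By Lemma~\ref{lem:small}, $w$ guarantees $\alpha$ if and only if this formula is unsatisfiable for every pair $(\sigma,h)$. Every clause has at most one positive literal, and satisfiability of such formulas is decidable in linear time \cite{DG84}. Since $|C|$, all arities, and all numbers of variables are at most $s$, there are $s^{O(s)}$ formulas, each of size $(n+1)s^{O(s)}$. If the schema, $\Pi$, and $\alpha$ are fixed, the exponents are constant. \qed

\subsection{Proof of Proposition~\ref{prop:canonical}}

Let $w$ guarantee $\alpha$, and list its distinct procedures as $P_1,\dots,P_k$ in the order of their last calls. Then
\[
w=(u_1P_1)\cdots(u_kP_k),\qquad\text{where $u_j$ uses only $P_j,\dots,P_k$.}
\]
Suppose that the canonical workflow of this list has a counterexample. By Lemma~\ref{lem:small} it has a small one, and at most $N$ steps of a small run add a fact. So for each $j$, one of the $N+1$ copies of $B_j$ adds nothing. The instance $J$ that persists through this copy satisfies all of $P_j,\dots,P_k$. Hence $J\step{P}J$ for each $P$ in $u_j$, and we can insert $u_j$ after this copy by repeating $J$ in the run. Doing so for every $j$ yields a counterexample to a workflow of the form
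\[
(B_1^{a_1}\,u_1\,B_1^{b_1}\,P_1)\cdots(B_k^{a_k}\,u_k\,B_k^{b_k}\,P_k).
\]
Now delete, one at a time, the calls in all the displayed copies of the $B_j$. A call in $B_j$ is to some $P_\ell$ with $\ell\ge j$, and $P_\ell$ is called again at the end of the $\ell$th factor. By Lemma~\ref{lem:delete}, the outcome violating $\alpha$ survives every deletion. The workflow that remains is $w$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

By Proposition~\ref{prop:canonical}, it suffices to apply Lemma~\ref{lem:horn} to each canonical workflow. With $m=|\Pi|$, there are at most $(m+1)^m$ of them, each of length at most $m^2(N+1)+m$. Since $m\le s$ and $N\le s^{s+1}$, the total time is $s^{O(s)}$. If the schema, $\Pi$, and $\alpha$ are fixed, then $m$ is constant and $N$ is polynomial in $s$, so the time is polynomial. \qed

\subsection{Proof of Proposition~\ref{prop:hard}}

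Given an instance $I$ and a finite set $\Sigma$ of full tgds, let $M$ be the least instance that contains $I$ and satisfies $\Sigma$. Deciding whether $M$ satisfies a given boolean CQ $Q$ is \cc{Exptime}-hard. This is the hardness of Datalog evaluation \cite{DEGV01}, with constants replaced by singleton relations.

Add an empty copy $R'$ of each relation $R$. Let $P$ be $\Sigma$ with every head relation replaced by its copy, and let $P'$ consist of the tgds $R'(\bar x)\to R(\bar x)$. Both sets are acyclic and full. Every workflow over $\{P,P'\}$ has a run that adds only forced facts, and on the original relations this run stays inside $M$. Conversely, every outcome of $(PP')^n$ contains all facts derivable in $n$ rounds of $\Sigma$, and so contains $M$ for large $n$. Thus some workflow guarantees $Q$ if and only if $M\models Q$.

For a goal with nonempty body, use $U(x)\to Q$, where $x$ is a new variable and $U$ is a new relation holding one tuple. \qed

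\subsection{Proof of Proposition~\ref{prop:undec}}

In this proof and the next, a \emph{homomorphism} from $K$ to $J$ requires the schema of $J$ to include that of $K$. It is a map on values that sends each tuple of $K$ to a restriction of a tuple of the same relation in $J$. Homomorphisms preserve boolean CQs. By conditions 3 and 4, a homomorphism to $J$ is also a homomorphism to $J'$ whenever $J\step{P}J'$.

A \emph{chase step} takes a match of the body of a tgd and adds the head, with fresh values for the existential variables. Given $I$, a finite set $\Sigma$ of tgds, and a boolean CQ $Q$, it is undecidable whether finitely many chase steps with $\Sigma$ can turn $I$ into an instance satisfying $Q$ (see \cite[Section~3]{CGK13}).

For each tgd $\tau\colon\phi(\bar x)\to\exists\bar z\,\psi(\bar x,\bar z)$ in $\Sigma$, add to $I$ an empty relation $G_\tau$ with attributes $\bar A$, one for each variable in $\bar x$. Put into $\Pi$ an alteration without preconditions that gives $G_\tau$ further attributes $\bar B$, one for each variable in $\bar z$, and the procedures
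\[
P_\tau=\{\phi(\bar x)\to G_\tau(\bar A{:}\,\bar x)\},\qquad
P'_\tau=\{G_\tau(\bar A{:}\,\bar x,\ \bar B{:}\,\bar z)\to\psi(\bar x,\bar z)\}.
\]
These have the form required by the proposition.

Suppose that chase steps with $\tau_1,\dots,\tau_n$ produce $I_1,\dots,I_n$, and that $I_n\models Q$. Take any run of the workflow that performs all alterations and then $P_{\tau_1}P'_{\tau_1}\cdots P_{\tau_n}P'_{\tau_n}$. By induction, $I_i$ has a homomorphism to the instance reached after the $i$th pair of calls. Indeed, $P_{\tau_i}$ records the image of the $i$th match in a tuple of $G_{\tau_i}$, and $P'_{\tau_i}$ makes the $\bar B$-values of this tuple witnesses for $\bar z$. So this workflow guarantees $Q$.

Conversely, every workflow over $\Pi$ has a run that adds only the required attributes and tuples, with a fresh value in each unspecified position. In this run, each tuple of $G_\tau$ consists of a match of $\phi$ and, once $\bar B$ is present, fresh values of its own. On the original relations the run is therefore a sequence of chase steps. If the workflow guarantees $Q$, these steps produce an instance satisfying $Q$. \qed

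\subsection{Proof of Theorem~\ref{thm:dynamic}}

Let $Q$ be the query. If $P$ is admissible at the schema of $K$, define $T_P(K)$ as follows. First add the missing relations and attributes mentioned in the postconditions of $P$. New relations are empty, and a tuple $t$ of $R$ receives in a new attribute $A$ a fresh value $\bot_{R,t,A}$ determined by $R$, $t$, and $A$. Then close the result under the tgds of $P$. By admissibility, the first stage leaves $\Scope(P)$ untouched, and the second creates no values. Hence $K\step{P}T_P(K)$. Moreover, $T_P$ is monotone on instances with a common schema.

\medskip\noindent
\textbf{One run suffices.} For an admissible workflow $P_1\cdots P_n$, put $K_0=I$ and $K_i=T_{P_i}(K_{i-1})$. This is a run, and $K_i$ has schema $\Sch_i$. We show by induction that $K_i$ has a homomorphism to $J_i$ for every run $J_0,\dots,J_n$ from $I$. A homomorphism $h$ from $K_{i-1}$ to $J_{i-1}$ is also one to $J_i$, and the schema of $J_i$ includes $\Sch_i$. For each tuple $t$ of $R$ in $K_{i-1}$, choose a tuple $t'$ of $R$ in $J_i$ that extends $h(t)$, and send each new $\bot_{R,t,A}$ to $t'(A)$. The extended map also respects the tuples added by the closure, because $J_i$ satisfies the tgds of $P_i$. It follows that the workflow guarantees $Q$ if and only if $K_n\models Q$.

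\medskip\noindent
\textbf{Algorithm.} To \emph{saturate} an instance, repeatedly apply $T_P$ for those $P$ that are admissible at its schema and do not enlarge it, until none of them adds a tuple. For each list $E_1,\dots,E_k$ of distinct procedures, let $L_0$ be the saturation of $I$ and let $L_j$ be the saturation of $T_{E_j}(L_{j-1})$. Discard the list if some $E_j$ is not admissible at the schema of $L_{j-1}$. Accept if $L_k\models Q$ for some list.

The algorithm executes admissible workflows, so it accepts only correctly. Conversely, suppose that an admissible workflow guarantees $Q$, and let $E_1,\dots,E_k$ be its calls with $\Sch_i\ne\Sch_{i-1}$. They are distinct, as only the first call of a procedure can enlarge $\Sch_i$. By monotonicity and induction, $K_i\subseteq L_j$, where $j$ counts the enlarging calls among the first $i$. Hence $L_k\models Q$.

\medskip\noindent
\textbf{Complexity.} Let $s\ge2$ be the input size and $m=|\Pi|$. There are at most $s$ relations, each with at most $s$ attributes. If an instance has at most $d$ values, where $d\ge s$, then it has at most $sd^s$ tuples. This bounds the number of productive steps in its saturation, and after one enlarging call there are at most $d+s^2d^s\le d^{s+3}$ values. Thus no instance has more than $D=s^{(s+3)^m}$ values, and each of the at most $(m+1)^m$ lists takes time $D^{O(s)}$. The total is doubly exponential, and singly exponential for fixed $m$. \qed

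\subsection{An Outcome Set Without a Scoped Knowledge Base}\label{app:skb}

A \emph{scoped knowledge base} $(I_0,\Gamma,H)$ represents the instances that contain $I_0$, satisfy $\Gamma$, and agree with $I_0$ outside the set $H$ of relations. Theorem~1 of \cite{CDR17} states that every set $\out_w(I)$, for safe-scope procedures with full tgds under static schemas, has such a representation. This fails when $\Gamma$ has no constants, which is how constraints are defined there.

Take $I=\{R(a)\}$ and $w=P_1P_2$, where
\[
P_1=\{U(x)\to S(x),\ \ R(x)\wedge S(x)\to T(x)\},\qquad P_2=\{U(x)\to R(x)\}.
\]
Both $I$ and $J=\{R(a),R(b),S(b)\}$ are outcomes; to obtain $J$, let $P_1$ insert $S(b)$ and let $P_2$ insert $R(b)$. A representation must therefore have $I_0\subseteq I$ and $R,S\in H$. The instance $J'=\{R(a),R(b),S(a)\}$ is isomorphic to $J$, so it satisfies $\Gamma$ and is represented too. But $J'$ is not an outcome. Only $P_1$ can insert $S(a)$, and doing so forces $T(a)$.

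\end{document}
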